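\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\def\EE{\mathbb{E}} \def\PP{\mathbb{P}} \def\RR{\mathbb{R}}
\def\sA{\mathscr{A}} \def\sB{\mathscr{B}} \def\sE{\mathscr{E}}
\def\sH{\mathscr{H}} \def\sT{\mathscr{T}} \def\sU{\mathscr{U}}
\def\sX{\mathscr{X}} \def\sY{\mathscr{Y}} \def\sZ{\mathscr{Z}}
\def\bu{\mathbf{u}} \def\bv{\mathbf{v}} \def\bx{\mathbf{x}}
\def\bg{\mathbf{g}} \def\bh{\mathbf{h}} \def\bs{\mathbf{s}}
\def\bY{\mathbf{Y}} \def\bM{\mathbf{M}} \def\bB{\mathbf{B}}
\def\bl{\boldsymbol{\lambda}} \def\bmu{\boldsymbol{\mu}}
\def\bnu{\boldsymbol{\nu}} \def\bbeta{\boldsymbol{\beta}}
\def\bxi{\boldsymbol{\xi}} \def\bDelta{\boldsymbol{\Delta}}
\def\eps{\varepsilon} \def\OU{{\sf U}}
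\renewcommand{\hat}{\widehat}

\begin{document}

\title{\Large On Spectral Learning for Odeco Tensors Below the Initialization Threshold: Moments, Efficiency, and Computational Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what polynomial time algorithms can learn about an orthogonally decomposable (odeco) tensor of order $p$ and dimension $d$ in Gaussian noise, when its singular values lie below the level $d^{p/4}$ needed for initialization. With $r$ comparable components, the $2k$th moment of the singular values can still be estimated down to the level $d^{p/4}r^{-1/(2k)}$. Assuming only that initialization is hard for rank one tensors, we prove that our estimates are optimal, including their constants. The reason is a computational form of local asymptotic normality: for $r=o(d)$, efficient statistics see a change of spectrum as a Gaussian shift of these estimates, even when the two laws are asymptotically singular. This gives the exact power of the best efficient test, and exact minimax risks among efficient estimators. We also show that no efficient initializer improves on a random start.
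\end{abstract}

\section{Introduction.}

A tensor is orthogonally decomposable (odeco) if it is a sum of rank one terms whose factors are orthonormal along every mode. Such tensors arise when mixtures, topic models and independent components are fitted by the method of moments \citep{AGHKT}. In the basic statistical model one observes $\sX=\sT+\sE$, where $\sT$ is an odeco tensor of order $p\ge3$ and dimension $d$, and $\sE$ has independent standard normal entries. \citet{AY25} give a unified account of this problem. Their perturbation bounds recover the spectral parameters once the singular values are well above $\sqrt d$. Power iteration does as well from a warm start, but their warm starts require singular values of order at least $d^{p/4}$. They identify initialization as the bottleneck, and ask for tighter lower bounds at weaker signals.

The familiar lower bounds between $\sqrt d$ and $d^{p/4}$ say that a single component cannot be efficiently detected or recovered. They leave open whether the rank and the singular values of a tensor with many components can be learned without an initializer, and how accurately. We answer these questions, with sharp constants. There are three parts.

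\paragraph{Moment estimates.} Suitable contractions of $\sX$ with itself estimate the power sums of the singular values without bias and without locating any singular vector. If there are $r$ singular values of order $\lambda$, the $2k$th moment is estimated consistently once $\lambda\gg d^{p/4}r^{-1/(2k)}$. The contractions are the trace invariants used for tensor PCA by \citet{OTR} and \citet{KMW}. We use them as \citet{KV} use cycles to estimate the spectrum of a covariance matrix.

\paragraph{Computational limits.} Our main result is that these estimates exhaust the efficiently available information about the spectrum. Between two spectra, the likelihood ratio acts on efficient statistics like that of a Gaussian shift in the moment estimates. Efficient procedures therefore obey a Neyman--Pearson lemma and a local asymptotic minimax bound, and each of the infinitely many thresholds $d^{p/4}r^{-1/(2k)}$ is a computational barrier.

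Earlier reductions identify the exponent of the rank one threshold \citep{ZX,BB}. Finer results, and results for sums of many rank one terms, concern low-degree polynomials \citep{KMW,FS,DK}. Two works are closer to ours. \citet{MW} find the exact power of efficient tests in the spiked Wigner model, assuming a strengthened low-degree conjecture. \citet{NR} deduce from the planted clique conjecture that the best advantage in that problem, which tends to zero, is achieved by low-degree polynomials. We adapt their amplification argument to a bounded number of tensor components. To reach growing rank and nonvanishing power, we join two spectra by a long path along which the moments move linearly and only a few components change at a time.

\paragraph{Initialization.} For singular vectors, having many components does not help. When $r=o(d)$, every even moment of the overlap between an efficient initializer and a weak component is asymptotically at most that of a random unit vector.

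\medskip
Our lower bounds are conditional, and the only hypothesis is that a rank one tensor cannot be initialized polynomially below $d^{p/4}$. They thus make the role of initialization precise. An efficient procedure that beat our tests or estimates by any fixed margin could be converted into such an initializer.

Section 2 introduces the model and the contractions. Section 3 studies the moment estimates, and Section 4 establishes their optimality. Section 5 treats initialization, and Section 6 discusses what remains open. All proofs are in Section 7.

\section{Odeco Tensors and Their Invariants.}

Vectors and matrices are written in boldface and tensors in script. Limits are taken as $d\to\infty$ with $p\ge3$ fixed. Unless they are called numerical, constants may depend on all fixed parameters.

\subsection{Preliminaries.}

We observe
\begin{equation}\label{eq:model}
\sX=\sT+\sE\in(\RR^d)^{\otimes p},\qquad
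\sT=\sum_{j=1}^r\lambda_j\,\bu_j^{(1)}\circ\cdots\circ\bu_j^{(p)},
\end{equation}
where $\bu_1^{(q)},\dots,\bu_r^{(q)}$ are orthonormal for each $q$, and $\sE$ has iid $N(0,1)$ entries. We call $\bl=(\lambda_1,\dots,\lambda_r)\in[0,\infty)^r$ the spectrum. Its normalized power sums are
\[
s_k(\bl)=\sum_{j=1}^r\left(\frac{\lambda_j^2}{d^{p/2}}\right)^k,\qquad k\ge1 .
\]
We write $\PP_{\bl}$ and $\EE_{\bl}$ when the $p$ frames are independent and uniformly distributed, and $\PP_0$ and $\EE_0$ for pure noise. Our upper bounds hold for every choice of frames. Our lower bounds hold for uniform frames, and hence in the worst case.

Throughout, $\sZ$ is an independent copy of $\sE$. The Hermite tensor of order $\ell$ is
\[
\sH_\ell(\sX)=\EE_{\sZ}\,(\sX+\sqrt{-1}\,\sZ)^{\otimes\ell}.
\]
Its entries are products of univariate Hermite polynomials in the entries of $\sX$. Under $\PP_0$, Hermite tensors of different orders are orthogonal, and
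\begin{equation}\label{eq:iso}
\EE_0\langle\sA,\sH_\ell\rangle^2\le\ell!\,\|\sA\|_F^2,
\end{equation}
with equality if $\sA$ is symmetric in its $\ell$ factors. We also have
\begin{equation}\label{eq:shift}
\sH_\ell(\sT+\sE)=\sum_{S\subseteq[\ell]}\sT^{\otimes S^c}\otimes\sH_{|S|}(\sE),\qquad
e^{\langle\sT,\sX\rangle-\|\sT\|_F^2/2}=\sum_{\ell\ge0}\frac{\langle\sT^{\otimes\ell},\sH_\ell(\sX)\rangle}{\ell!},
\end{equation}
where $\sH_{|S|}(\sE)$ occupies the factors in $S$.

\subsection{Contractions.}

Let $\mathcal M_k$ be the set of $p$-tuples $G=(\pi_1,\dots,\pi_p)$ of perfect matchings of $[2k]$. We view $G$ as a multigraph with $2k$ vertices and $pk$ edges, in which the edges of $\pi_q$ have color $q$. Let $\mathcal C_k\subseteq\mathcal M_k$ be the connected ones.

Place a copy of $\sX$ at every vertex, and contract the $q$th modes of two copies along every edge of color $q$. The result is $\langle\sA_G,\sX^{\otimes2k}\rangle$, where $\sA_G$ is a tensor product of $d\times d$ identity matrices, one for each edge. Three facts will be used.
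\begin{enumerate}
\item[G1.] $\|\sA_G\|_F^2=d^{pk}$, and $0\le\langle\sA_G,\sA_{G'}\rangle\le d^{pk-1}$ for $G\ne G'$. Indeed, each cycle of each $\pi_q\cup\pi_q'$ contributes a factor $d$.
\item[G2.] Matricize $\sA_G$ by assigning each vertex to the rows or to the columns. The operator norm is then $d^{e/2}$, where $e$ counts the edges with both ends on the same side. Such an edge is a vector of norm $\sqrt d$, and any other edge is an identity matrix.
\item[G3.] For odeco $\sT$, we have $\langle\sA_G,\sT^{\otimes2k}\rangle=d^{pk/2}\prod_Cs_{|C|/2}(\bl)$, the product being over the connected components of $G$. By orthogonality, adjacent vertices must carry the same term of \eqref{eq:model}.
\end{enumerate}

\section{Moment Estimates.}\label{sec:mom}

By G3 and \eqref{eq:shift}, each connected graph gives an unbiased estimate of $s_k$. Algorithm~\ref{alg} averages them, using $O(d^{pk})$ operations.

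\begin{algorithm}[htb]
\caption{Power Sums via Contractions}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} tensor $\sX$ and an integer $k\ge1$.
\For{$G\in\mathcal C_k$}
\State Compute $W_G=d^{-pk/2}\langle\sA_G,\sH_{2k}(\sX)\rangle$.
\EndFor
\State \Return $\hat s_k=|\mathcal C_k|^{-1}\sum_{G\in\mathcal C_k}W_G$.
\end{algorithmic}
\end{algorithm}

Its accuracy is governed by
\[
I_k=\frac{|\mathcal C_k|}{(2k)!},
\]
which will play the role of Fisher information.

\begin{theorem}\label{th:clt}
Let $r\le d$ and $\max_j\lambda_j\le d^{p/4}$. For every choice of frames and every fixed $k$, the estimate $\hat s_k$ is unbiased for $s_k(\bl)$, has bounded variance, and satisfies
\begin{equation}\label{eq:lin}
\EE\big(\hat s_k(\sX)-s_k(\bl)-\hat s_k(\sE)\big)^2\le Cs_1(\bl)/d .
\end{equation}
If also $s_1(\bl)=o(d)$, then ${\rm Var}(\hat s_k)\to1/I_k$, and for fixed $K$ the vector $\big(\sqrt{I_k}\,(\hat s_k-s_k(\bl))\big)_{k\le K}$ converges in law to a standard normal vector.
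\end{theorem}

The last condition holds whenever $\max_j\lambda_j=o(d^{p/4})$. For $r$ singular values of order $\lambda$, the relative error of $\hat s_k$ tends to zero as soon as
\[
\lambda\gg d^{p/4}r^{-1/(2k)} .
\]
For example, if the singular values are equal, then $\hat s_1^2/\hat s_2$ estimates the rank with vanishing relative error once $\lambda\gg d^{p/4}r^{-1/4}$. For $p=3$ and $r\asymp d$ this reads $\lambda\gg\sqrt d$, which is the order of $\|\sE\|$.

It matters that all connected graphs are used. For $p=3$ we have $I_1=1/2$, $I_2=1$ and $I_3=25/6$. The graphs that correspond to traces of powers of a single matricization give only $1/2$, $1/4$ and $1/6$.

\section{Computational Limits.}\label{sec:lim}

A statistic is \emph{efficient} if it is computed by a randomized polynomial time algorithm with polynomially many advice values depending on $d$. As usual, we ignore the rounding of real numbers; see \citet{MaWu}.

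\paragraph{Assumption.}
\begin{enumerate}
\item[H.] Let $r=1$ and $\lambda_1=d^{p/4-\eps}$, for any fixed $\eps>0$. Every efficient estimator satisfies
\[
\limsup_{d\to\infty}\ \PP_{\lambda_1}\Big(\max_{q}\sin\angle(\hat\bu^{(q)},\bu_1^{(q)})\le1/4\Big)<1 .
\]
\end{enumerate}
This is a weak form of the conjectured hardness of tensor PCA \citep{RM}, stated with the initialization requirement of \citet{AY25}. Hardness at this exponent has been derived from hypergraphic planted clique conjectures; see \citet{ZX} for $p=3$ and \citet{BB} for general $p$. Here such conjectures are to be read for algorithms with advice.

\subsection{Local Asymptotic Normality.}

Fix $\delta>0$ and an integer $K\ge1/(2\delta)$. For two sequences of spectra $\bl,\bl'\in[0,d^{p/4-\delta}]^r$, define $\bh,\bY\in\RR^K$ by
\[
h_k=\sqrt{I_k}\,\big(s_k(\bl')-s_k(\bl)\big),\qquad
Y_k=\sqrt{I_k}\,\big(\hat s_k-s_k(\bl)\big).
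\]
By Theorem~\ref{th:clt}, $\bY$ is asymptotically standard normal under $\PP_{\bl}$, and so is $\bY-\bh$ under $\PP_{\bl'}$. Power sums of any fixed order above $K$ tend to zero.

\begin{theorem}\label{th:lan}
Assume H, and let $F$ be an efficient statistic with values in $[0,1]$.
\begin{enumerate}
\item[(i)] If $r\le(1-\eta)d$ for a fixed $\eta>0$, then $|\EE_{\bl'}F-\EE_{\bl}F|\le C\|\bh\|+o(1)$, where $C$ does not depend on $F$ or on the spectra.
\item[(ii)] If $r=o(d)$ and $\bh$ is bounded, then
\begin{equation}\label{eq:lan}
\lim_{M\to\infty}\limsup_{d\to\infty}
\Big|\EE_{\bl'}F-\EE_{\bl}\Big[F\min\big\{M,\ e^{\langle\bh,\bY\rangle-\|\bh\|^2/2}\big\}\Big]\Big|=0 .
\end{equation}
\end{enumerate}
\end{theorem}

The truncation is needed only because the exponential of a polynomial may fail to be integrable. Apart from that, \eqref{eq:lan} is what classical local asymptotic normality would give for \emph{all} statistics. For all statistics it is false here. The best odeco approximation of $\sX$ estimates every singular value to within $C\|\sE\|\asymp\sqrt d$ \citep{AY23,AY25}. Hence $\PP_{\bl}$ and $\PP_{\bl'}$ are asymptotically singular as soon as two corresponding ordered singular values differ by much more than $\sqrt d$. Note also that the spectra need not be close entrywise, and that both laws may be easy to tell from pure noise.

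Let $\Phi$ be the standard normal distribution function.

\begin{corollary}\label{co:np}
Assume H. Let $r=o(d)$, $\alpha\in(0,1)$ and $\|\bh\|\to a\in[0,\infty]$. Among efficient tests of $\PP_{\bl}$ against $\PP_{\bl'}$ of asymptotic level $\alpha$, the largest asymptotic power is
\[
\Phi\big(\Phi^{-1}(\alpha)+a\big).
\]
If $a>0$, it is attained by rejecting for large values of $\langle\bh,\bY\rangle$.
\end{corollary}

As an example, take $p=3$ and $r=\lfloor d^\gamma\rfloor$ with $0<\gamma<1$. We test $r$ singular values equal to $\lambda$ against $2r$ singular values equal to $\lambda/\sqrt2$. If $r\lambda^4/d^3\to t\in(0,\infty)$, the best efficient test has power $\Phi(\Phi^{-1}(\alpha)+t/2)$, whereas the best test has power tending to one.

\subsection{Minimax Estimation.}

Fix $\gamma\in(0,1]$ and $\delta>0$, and put $r=\lfloor d^\gamma\rfloor$ and $\Lambda=d^{p/4-\delta}$. Let $\Theta$ be the set of odeco tensors with $\Lambda\ge\lambda_1\ge\dots\ge\lambda_r\ge0$. For a given loss, the minimax risk among efficient estimators is
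\[
\mathcal R=\inf_{\text{efficient estimators}}\ \limsup_{d\to\infty}\ \sup_{\sT\in\Theta}\EE(\text{loss}).
\]

\begin{theorem}\label{th:minimax}
Assume H. Suppose that $\gamma/(2\delta)$ is not an integer, and let $k_*=\lfloor\gamma/(2\delta)\rfloor$.
\begin{enumerate}
\item[(a)] For estimating $s_k(\bl)$ in squared error, with $1\le k\le k_*$, we have $\mathcal R=1/I_k$.
\item[(b)] For estimating $r^{-1}\sum_jg(\lambda_j^2/\Lambda^2)$ in absolute error, with $g$ continuous on $[0,1]$, we have
\[
\mathcal R=\min_{\deg P\le k_*}\ \max_{0\le x\le1}|g(x)-P(x)| .
\]
\item[(c)] For estimating the singular values with loss $(r\Lambda)^{-1}\sum_j|\hat\lambda_j-\lambda_j|$, we have
\[
\frac{c}{k_*+1}\le\mathcal R\le\frac{C}{k_*+1}
\]
for numerical constants $c,C>0$.
\end{enumerate}
The upper bounds do not require H.
\end{theorem}

If $\Lambda\gg\sqrt d$, the risks in (b) and (c) are zero without the computational constraint. With it, they decrease in steps as the signal grows, and one more moment becomes available at each level $d^{p/4}r^{-1/(2k)}$. Part (c) is the efficient counterpart of Weyl's bound for odeco tensors: the attainable relative accuracy is of order $\min\{1,\log(d^{p/4}/\Lambda)/\log r\}$. The passage from matched moments to best polynomial approximation follows \citet{LNS} and \citet{CL}. In their problems the unavailable moments are statistically invisible, while here the obstacle is computational.

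\section{Initialization.}\label{sec:init}

Assumption H rules out only an accurate initializer that succeeds with probability tending to one. It turns out to rule out far weaker ones.

\begin{theorem}\label{th:init}
Assume H, and fix $\delta,\eta>0$ and an integer $m\ge1$. Let $r\le(1-\eta)d$ and $\lambda_j\le d^{p/4-\delta}$, the other singular values being arbitrary. Every efficient statistic $\hat\bu$ with $\|\hat\bu\|\le1$ satisfies, for each mode $q$,
\[
\EE_{\bl}\langle\hat\bu,\bu_j^{(q)}\rangle^{2m}\le\frac{(2m-1)!!+o(1)}{(d-r+1)^m}.
\]
\end{theorem}

For $r=o(d)$, the right side is asymptotically the value for a random unit vector. By Markov's inequality with large $m$, every vector in an efficiently computed list has overlap at most $d^{-1/2+\eps}$ with every weak component, with probability tending to one, for any fixed $\eps>0$. This covers random slicing and sketching with any polynomial number of repetitions.

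The assumption cannot be weakened. If H fails, then Theorem~\ref{th:init} fails at $r=1$. So does Theorem~\ref{th:lan}, because one can split $\sX$ into two independent copies and check an initializer from the first against the second. Each of these theorems is therefore equivalent to H.

\section{Concluding Remarks}

Below the initialization threshold, singular values and singular vectors behave differently. Under H, efficient algorithms locate the vectors no better than a random start. They can still learn finitely many moments of the values, and the contractions of Algorithm~\ref{alg} do so with the best possible variance.

Our results have limits. The noise is Gaussian, and the lower bounds need a polynomial gap below $d^{p/4}$. The exact power is established for $r=o(d)$ only. Theorems~\ref{th:clt} and~\ref{th:minimax} allow $r=d$, but Theorems~\ref{th:lan} and~\ref{th:init} do not. Our reductions hide a component in the orthogonal complement of the others, and a complete basis leaves no room for this. Whether H implies the same conclusions for complete tensors remains open.

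\section{Proofs}

\subsection{Proof of Result in Section~\ref{sec:mom}}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
Fix $G\in\mathcal C_k$. By \eqref{eq:shift},
\[
W_G=d^{-pk/2}\sum_{S\subseteq[2k]}\langle\sB_S,\sH_{|S|}(\sE)\rangle,
\]
where $\sB_S$ is $\sA_G$ contracted with $\sT$ at the vertices outside $S$. The term $S=\emptyset$ equals $s_k(\bl)$ by G3, and all others have mean zero. The term $S=[2k]$ is $W_G$ evaluated at $\sE$.

Consider any other $S$. Then $\sB_S$ is the tensor product of an identity matrix for each of the $e(S)$ edges inside $S$, and of
\[
\sum_j\lambda_j^{|C|}\bigotimes_{e\in\partial C}\bu_j^{({\rm color}(e))}
\]
for each connected component $C$ of the graph induced on $S^c$. Here $\partial C$ is the set of edges leaving $C$, which is nonempty because $G$ is connected. The displayed tensor has squared norm $d^{p|C|/2}s_{|C|}(\bl)$. Since $2e(S)+\sum_C|\partial C|=p|S|$,
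\[
d^{-pk}\|\sB_S\|_F^2=\prod_C s_{|C|}(\bl)\,d^{-|\partial C|/2}.
\]
In each color, the number of edges leaving $C$ has the parity of $|C|$. Thus $|\partial C|\ge2$, and each factor is at most $s_1(\bl)/d\le1$. Together with \eqref{eq:iso}, this proves \eqref{eq:lin}.

Next, $\hat s_k(\sE)=\langle\sA,\sH_{2k}(\sE)\rangle$ for the symmetric tensor $\sA=d^{-pk/2}|\mathcal C_k|^{-1}\sum_{G\in\mathcal C_k}\sA_G$. By G1 and \eqref{eq:iso}, its variance is $1/I_k+O(1/d)$.

We use the fourth moment theorem in its contraction form \citep[Theorems 5.2.7 and 6.2.3]{NP}. Variables of this type, with distinct fixed orders and converging variances, tend jointly to independent normals if $\|\bM^\top\bM\|_F\to0$ for every matricization $\bM$ of each coefficient tensor that splits its factors into two nonempty groups. In a connected graph some edge crosses every such split. Hence G1 and G2 give $\|\bM^\top\bM\|_F\le\|\bM\|\|\bM\|_F\le d^{-1/2}$. The theorem now follows from \eqref{eq:lin}.
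\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:lim}}

Because advice is allowed, a limit that holds for every sequence of efficient statistics and spectra holds uniformly over statistics with a common polynomial bound on their running time, and over the spectra. We use this without further comment. We also need two constructions.

\paragraph{Embedding.} Let $\bmu$ be a spectrum of length $d-n$, and let $\sX'\in(\RR^n)^{\otimes p}$. Draw uniform frames for $\bmu$ in $\RR^d$, and choose orthonormal bases of their orthogonal complements $V_1,\dots,V_p$. Place $\sX'$ in $V_1\otimes\dots\otimes V_p$, fill the orthogonal complement of this space with standard Gaussian noise, and add the odeco tensor with spectrum $\bmu$ and the drawn frames. If $\sX'\sim\PP_{\bnu}$ in dimension $n$, the result has law $\PP_{(\bmu,\bnu)}$ in dimension $d$. For $n\asymp d$, an efficient statistic of the result is an efficient statistic of $\sX'$.

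\paragraph{Adjusting moments.} For $\bx\in(0,1)^K$, let $\mathbf p(\bx)=(\sum_ix_i^k)_{k\le K}$. Fix $\bx^0$ with distinct coordinates. The Jacobian at $\bx^0$ is a nonzero multiple of a Vandermonde determinant. So there is $c_K>0$ such that
\begin{equation}\label{eq:open}
\mathbf p\big((0,1)^K\big)\supseteq\mathbf p(\bx^0)+[-c_K,c_K]^K .
\end{equation}

The next three lemmas are stated in dimension $n$, with $s_k$ and $\hat s_k$ normalized accordingly. For uniform frames, put
\[
L_{\bnu}^D=\sum_{\ell\le D}\frac1{\ell!}\langle\EE_{\bnu}\sT^{\otimes\ell},\sH_\ell\rangle .
\]
By \eqref{eq:shift}, if $\EE_0F^2<\infty$ then $\EE_0[FL_{\bnu}^D]$ is the degree $D$ Taylor polynomial at zero of $z\mapsto\EE_{z\bnu}F$, evaluated at $z=1$.

\begin{lemma}\label{le:test}
Assume H, and fix $\delta>0$ and an integer $b$. If $\bnu\in[0,n^{p/4-\delta}]^b$ and $F$ is bounded and efficient, then $\EE_{\bnu}F-\EE_0F\to0$.
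\end{lemma}

\begin{lemma}\label{le:amp}
Assume H, and fix $\delta,A>0$ and integers $b$ and $D\ge2(A+2)/\delta$. Let $\bnu\in[0,n^{p/4-\delta}]^b$, and let $F$ be efficient with $\EE_0F^2\le1$ and $\EE_{\bnu}F^2\le1$. Then for all large $n$,
\[
\big|\EE_{\bnu}F-\EE_0[FL_{\bnu}^D]\big|\le n^{-A}.
\]
\end{lemma}

\begin{lemma}\label{le:low}
Fix $K$ and let $n$ be large. Suppose that the vectors $\bs,\bs'$ of the first $K$ power sums of $\bnu,\bnu'$ have norm at most $w\le1$. Then
\[
\Big\|L_{\bnu'}^{2K}-L_{\bnu}^{2K}-\sum_{k\le K}I_k(s_k'-s_k)\hat s_k\Big\|_{L^2(\PP_0)}\le C(w+1/n)\|\bs'-\bs\| .
\]
\end{lemma}

It is important below that the degree required in Lemma~\ref{le:amp} does not depend on $b$.

\begin{proof}[Proof of Theorem~\ref{th:lan}]
Put $\tau=d^{-2\delta}$. For fixed $k>1/(2\delta)$ we have $|h_k|\le Cd\tau^k\to0$, and $Y_k$ is tight. We may therefore enlarge $K$ so that $K\ge8/\delta$. Padding with zeros, we may assume $r\ge\sqrt d$. Since (i) is trivial when $\|\bh\|\ge1$, we may assume in both parts that $\bh$ is bounded.

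\medskip\noindent\emph{Step 1: a path of spectra.}
Write $\bs(\cdot)=(s_1(\cdot),\dots,s_K(\cdot))$ and $\bDelta=\bs(\bl')-\bs(\bl)$. Regarding a single number as a spectrum of length one, put
\[
\bv_j=\bs(\lambda_j')-\bs(\lambda_j)-\bDelta/r .
\]
These vectors sum to zero, and have norm at most $2$ for the norm $\|\bv\|_*=\max_k|v_k|/\tau^k$. The Steinitz lemma \citep{GS} states that vectors in the unit ball of any norm on $\RR^K$ which sum to zero can be ordered so that all partial sums have norm at most $K$. After reordering the pairs $(\lambda_j,\lambda_j')$, we thus have $\|\bv_1+\dots+\bv_i\|_*\le2K$ for all $i$.

We cancel these partial sums with a few auxiliary components. Let $N=\lceil2K/c_K\rceil$ and $b=NK$. The spectrum consisting of $N$ copies of $(d^{p/4-\delta}\sqrt{x_l})_{l\le K}$ has $k$th power sum $N\tau^kp_k(\bx)$. By \eqref{eq:open}, there are $\bbeta_0,\dots,\bbeta_r\in[0,d^{p/4-\delta}]^b$ with
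\[
\bs(\bbeta_i)=\bs(\bbeta_0)-(\bv_1+\dots+\bv_i).
\]
Let $\EE_{[i]}$ denote expectation for the spectrum $(\lambda_1',\dots,\lambda_i',\lambda_{i+1},\dots,\lambda_r,\bbeta_i)$. Its power sums are $\bs(\bl)+\bs(\bbeta_0)+i\bDelta/r$.

Spectra $i-1$ and $i$ share the part $\bmu_i=(\lambda_1',\dots,\lambda_{i-1}',\lambda_{i+1},\dots,\lambda_r)$. Their remaining parts are $(\lambda_i,\bbeta_{i-1})$ and $(\lambda_i',\bbeta_i)$. These have $b+1$ entries each, and their power sums are $O(\tau)$ and differ by exactly $\bDelta/r$. By embedding and Lemma~\ref{le:test}, every bounded efficient $J$ satisfies
\begin{equation}\label{eq:ends}
\EE_{[0]}J=\EE_{\bl}J+o(1),\quad
\EE_{[r]}J=\EE_{\bl'}J+o(1),\quad
\EE_{[i-1]}J=\EE_{\bmu_i}J+o(1).
\end{equation}
Here and below, the errors are uniform in $i$.

\medskip\noindent\emph{Step 2: one move along the path.}
Use the embedding with $\bmu_i$ and $n=d-r+1$. For large $d$ we have $d^{p/4-\delta}\le n^{p/4-\delta/2}$. Apply Lemma~\ref{le:amp} to each of the two remaining parts, with $\delta/2$, $A=2$ and $D=2K$. Then subtract and apply Lemma~\ref{le:low}. Passing to the normalization of dimension $n$ multiplies the $k$th power sum by the bounded factor $(d/n)^{pk/2}$. We obtain, for bounded efficient $J$,
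\begin{equation}\label{eq:step}
\EE_{[i]}J-\EE_{[i-1]}J=\frac1r\,\EE_{\bmu_i}\big[J\langle\bh,\bxi\rangle\big]+o(1/r),
\qquad \xi_k=(d/n)^{pk/2}\sqrt{I_k}\,\hat s_k(\sX').
\end{equation}
In this formula $\sX'$ is the embedded block, which is pure noise under $\PP_{\bmu_i}$. The error is $O((\tau+1/n)/r+n^{-2})=o(1/r)$. Since $\bxi$ is bounded in $L^2$, summing \eqref{eq:step} with $J=F$ and using \eqref{eq:ends} proves (i).

\medskip\noindent\emph{Step 3: replacing the score by a statistic.}
Now let $r=o(d)$. The vector $\bxi$ depends on the hidden frames, but it is close to a function of $\sX$. Condition on the frames of $\bmu_i$, and let $\sA_G'$ be $\sA_G$ with each identity matrix of color $q$ replaced by the projection onto $V_q$. Then $\hat s_k(\sX')$ is the average over $G\in\mathcal C_k$ of $n^{-pk/2}\langle\sA_G',\sH_{2k}(\sE)\rangle$, and
\[
\big\|d^{-pk/2}\sA_G-n^{-pk/2}\sA_G'\big\|_F^2=2-2(n/d)^{pk/2}\to0 .
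\]
By \eqref{eq:iso} and \eqref{eq:lin}, $\hat s_k(\sX')=\hat s_k(\sX)-s_k(\bmu_i)+o(1)$ in $L^2$. Moreover $\bs(\bmu_i)=\bs(\bl)+i\bDelta/r+O(\tau)$. Hence \eqref{eq:step} remains true with $\langle\bh,\bxi\rangle$ replaced by the efficient statistic
\[
S_i=\langle\bh,\bY-(i/r)\bh\rangle .
\]

\medskip\noindent\emph{Step 4: summing along the path.}
Fix $B>0$, and put
\[
R_t=e^{t\langle\bh,\bY\rangle-t^2\|\bh\|^2/2},\qquad
F_i=F\,\mathbf 1(\|\bY\|\le B)\,R_1/R_{i/r}.
\]
Both $F_i$ and $F_iS_i$ are efficient and uniformly bounded. A Taylor expansion gives $F_{i-1}=F_i+F_iS_i/r+O(r^{-2})$ pointwise. Therefore, by Step 3 and \eqref{eq:ends},
\[
\EE_{[i]}F_i-\EE_{[i-1]}F_{i-1}
=\frac1r\big(\EE_{\bmu_i}[F_iS_i]-\EE_{[i-1]}[F_iS_i]\big)+o(1/r)=o(1/r).
\]
Summing over $i$ and using \eqref{eq:ends} again yields
\[
\EE_{\bl'}\big[F\,\mathbf 1(\|\bY\|\le B)\big]=\EE_{\bl}\big[FR_1\mathbf 1(\|\bY\|\le B)\big]+o(1).
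\]
For $M\ge\exp(B\sup_d\|\bh\|)$, the difference in \eqref{eq:lan} is thus at most
\[
\PP_{\bl'}(\|\bY\|>B)+\EE_{\bl}\big[\min\{M,R_1\}\mathbf 1(\|\bY\|>B)\big]+o(1).
\]
By Theorem~\ref{th:clt}, each of the two terms is at most $\PP(\|\bh+\bg\|>B)+o(1)$, where $\bg$ is standard normal in $\RR^K$. Letting $B\to\infty$ proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:np}]
Theorem~\ref{th:clt} gives the power of the stated test, and the case $a=0$ follows from Theorem~\ref{th:lan}(i). Let $0<a<\infty$. For every test $F$ and every $t>0$,
\[
F\min\{M,R_1\}\le tF+(\min\{M,R_1\}-t)_+ .
\]
By \eqref{eq:lan} and Theorem~\ref{th:clt}, the asymptotic power is at most $t\alpha+\EE(e^{aZ-a^2/2}-t)_+$, with $Z\sim N(0,1)$. For $\log t=-a\Phi^{-1}(\alpha)-a^2/2$, this equals $\Phi(\Phi^{-1}(\alpha)+a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
Put $\tau=d^{-2\delta}$, and fix an integer $K\ge1/(2\delta)$. Then $r\tau^k\to\infty$ for $k\le k_*$, and $r\tau^k\to0$ for $k>k_*$.

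(a) The upper bound is Theorem~\ref{th:clt}. For the lower bound, choose $\gamma'\in(2k\delta,\gamma)$ and $N=\lfloor d^{\gamma'}\rfloor$. Consider spectra consisting of $N$ copies of $(\Lambda\sqrt{x_l})_{l\le K}$. They have $o(d)$ entries, and $N\tau^k\to\infty$. By \eqref{eq:open}, for each fixed $a\in\RR$ and large $d$ there is such a spectrum $\bl(a)$ for which the pair $(\bl(0),\bl(a))$ has $h_k=a$ and all other coordinates of $\bh$ zero.

Let $(\pi_a)$ be a prior with finite support in $[-B,B]$, and let $\tilde s$ be an efficient estimator. Let $\hat a$ be $\sqrt{I_k}(\tilde s-s_k(\bl(0)))$ truncated to $[-B,B]$, which can only reduce the loss. Apply \eqref{eq:lan} to each of the bounded statistics $(\hat a-a)^2$. Up to an error that vanishes as $d\to\infty$ and then $M\to\infty$,
\[
I_k\sup_{\Theta}\EE(\tilde s-s_k)^2\ \ge\
\EE_{\bl(0)}\inf_{z}\sum_a\pi_a(z-a)^2\min\{M,e^{aY_k-a^2/2}\}.
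\]
In the same limit, the right side tends to the Bayes risk for estimating $a$ from one $N(a,1)$ observation. The supremum of this risk over finitely supported priors is the minimax risk $1$; compare \citet[Section 8.7]{vdV}.

(b) Let $P(x)=\sum_{k\le k_*}a_kx^k$ be the best approximation to $g$, with error $e_g$. By Theorem~\ref{th:clt}, the estimator $a_0+\sum_{k=1}^{k_*}a_k\hat s_k/(r\tau^k)$ has risk at most $e_g+o(1)$.

Conversely, suppose $e_g>0$. By the Hahn--Banach theorem, there is a signed measure on $[0,1]$ of total variation one that annihilates polynomials of degree at most $k_*$ and integrates $g$ to $e_g$. Since it annihilates constants, it equals $(Q-Q')/2$ for probability measures $Q,Q'$. Fix $\eta>0$ and put $r'=\lfloor(1-\eta)r\rfloor$. For $j\le r'$, let $\lambda_j^2/\Lambda^2$ and $\lambda_j'^2/\Lambda^2$ be the $j/r'$ quantiles of $Q$ and $Q'$, and let the other singular values be zero. By monotonicity of the quantile function,
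\[
\Big|\sum_j(\lambda_j^2/\Lambda^2)^k-r'\int x^k\,dQ\Big|\le1\qquad(k\ge1),
\]
and likewise for $Q'$. So $|s_k(\bl')-s_k(\bl)|$ is at most $2\tau^k$ for $k\le k_*$, and at most $r\tau^k$ for $k>k_*$. Thus $\bh\to0$.

By Theorem~\ref{th:lan}(i), an efficient estimator truncated to the range of $g$ has asymptotically equal means under the two spectra. The two targets differ by $2(1-\eta)e_g+o(1)$, so one of the two risks is at least $(1-\eta)e_g-o(1)$. Now let $\eta\to0$.

(c) We use two classical facts \citep{DL}. By Jackson's theorem, every $1$-Lipschitz function on $[-1,1]$ is within $C/(\ell+1)$ of a polynomial of degree at most $\ell$. By Bernstein's theorem, $|y|$ is at distance at least $c/(\ell+1)$ from all such polynomials. The lower bound follows from the latter and (b) with $g(x)=\sqrt x$.

For the upper bound, let $Q$ be the empirical distribution of the $\lambda_j/\Lambda$. By linear programming, find a probability measure $\hat Q$ on $\{0,1/d,\dots,1\}$ minimizing
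\[
\sum_{k=1}^{k_*}\Big|\int y^{2k}\,d\hat Q-\hat s_k/(r\tau^k)\Big| .
\]
The even moments of $\hat Q$ and $Q$ up to order $2k_*$ then differ by $o(1)$ in probability, uniformly over $\Theta$. Let $f$ be $1$-Lipschitz on $[0,1]$ with $f(0)=0$. Its even extension is within $C/(k_*+1)$ of an even polynomial of degree at most $2k_*$, whose coefficients are bounded in terms of $k_*$. So the Wasserstein-$1$ distance between $\hat Q$ and $Q$ is at most $2C/(k_*+1)+o(1)$ in probability. Take the $\hat\lambda_j/\Lambda$ to be the $r$ quantiles of $\hat Q$, in decreasing order. The loss is at most this distance plus $1/r$, and never exceeds one.
\end{proof}

\subsection{Proof of Result in Section~\ref{sec:init}}

\begin{proof}[Proof of Theorem~\ref{th:init}]
Take $q=1$. Use the embedding for the other $r-1$ components, and project $\hat\bu$ onto $V_1$. This reduces the claim to a single component $\lambda\sU$, with $\sU=\bu^{(1)}\circ\dots\circ\bu^{(p)}$, in dimension $n=d-r+1$. For large $d$ we have $\sqrt2\lambda\le n^{p/4-\delta/2}$. Put
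\[
\psi(z)=\EE\langle\hat\bu(z\lambda\sU+\sE),\bu^{(1)}\rangle^{2m}.
\]
Then $\psi(0)\le(2m-1)!!/n^m$, and we must show $\psi(1)-\psi(0)=o(n^{-m})$. If $\lambda\le n^{-m-1}$, this follows by bounding the total variation distance given $\sU$. Assume that $\lambda>n^{-m-1}$.

\medskip\noindent\emph{Step 1: reduction to Taylor coefficients.}
From an observation $\sX$ of strength $\sqrt2z\lambda$, form $\sX_\pm=(\sX\pm\sZ)/\sqrt2$. Given $\sU$, these are independent observations of strength $z\lambda$. Let $F$ be obtained from $\sH_{2m}(\sX_-)$ by contracting the first mode of each factor with $\hat\bu(\sX_+)$, and every other mode along a fixed perfect matching of the factors. Then $F$ is efficient, and $\EE F=(z\lambda)^{2m}\psi(z)$ by \eqref{eq:shift}. At $z=0$ and $z=1$, its second moment is bounded by a fixed power of $n$. Apply Lemma~\ref{le:amp} to a rescaling of $F$, with $A$ large, and divide by $\lambda^{2m}$. For a fixed $D$, we get
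\begin{equation}\label{eq:taylor}
\Big|\psi(1)-\sum_{\ell\le D-2m}\psi^{(\ell)}(0)/\ell!\Big|\le n^{-m-1}.
\end{equation}

\medskip\noindent\emph{Step 2: bounding the coefficients.}
By \eqref{eq:shift},
\[
\psi^{(\ell)}(0)=\lambda^\ell\,\EE\big[\langle\hat\bu(\sE),\bu^{(1)}\rangle^{2m}\langle\sU^{\otimes\ell},\sH_\ell(\sE)\rangle\big],
\]
with $\sU$ independent of $\sE$. This vanishes for odd $\ell$, so let $\ell=2k\ge2$. For a uniform unit vector $\bu$, the tensor $\EE\bu^{\otimes2i}$ is the sum over perfect matchings of the corresponding products of identity matrices, divided by $n(n+2)\cdots(n+2i-2)$. Hence
\begin{equation}\label{eq:coef}
|\psi^{(2k)}(0)|\le\lambda^{2k}n^{-pk-m}\sum_G\EE\sup_{\|\bx\|\le1}\big|\langle\sA_G,\sH_{2k}(\sE)\otimes\bx^{\otimes2m}\rangle\big| .
\end{equation}
The sum is over boundedly many graphs. They are defined as before, except that $\pi_1$ is a perfect matching of the $2k$ vertices together with $2m$ terminals, which carry $\bx$. Each graph has $pk+m$ edges.

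Considering $\pi_2$ and then $\pi_1$, we see that each connected component has an even number of terminals. Pair the terminals by paths of least total length. These $m$ paths are edge disjoint, since deleting a shared edge and exchanging the ends would shorten them. Assign one end of each path to the rows and the other to the columns. The supremum in \eqref{eq:coef} is at most the operator norm of the resulting $n^m\times n^m$ random matrix.

We bound this norm by decoupling and iterated Khintchine inequalities, a standard method \citep[see][]{BLNV}. Write $\sE=\ell^{-1/2}(\sE_1+\dots+\sE_\ell)$ with independent standard Gaussian tensors $\sE_i$. Then
\[
\sH_\ell(\sE)=\ell^{\ell/2}\,\EE[\sE_1\otimes\dots\otimes\sE_\ell\mid\sE].
\]
By Jensen's inequality, we may replace $\sH_\ell(\sE)$ by $\sE_1\otimes\dots\otimes\sE_\ell$ at the cost of a constant. For $N_1\times N_2$ matrices $\bB_a$ and iid standard normal $g_a$,
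\[
\EE\Big\|\sum_ag_a\bB_a\Big\|\le\sqrt{2\log(N_1+N_2)}\,
\max\Big\{\Big\|\sum_a\bB_a\bB_a^\top\Big\|,\Big\|\sum_a\bB_a^\top\bB_a\Big\|\Big\}^{1/2}
\]
\citep[Theorem 4.1.1]{Tr}. The two square roots in the maximum are the norms of the matrices formed by moving the index $a$ to the columns or to the rows. Applying this to $\sE_1,\dots,\sE_{2k}$ in turn bounds the expected norm by $C(\log n)^k$ times the largest norm of a matricization of $\sA_G$ that extends our assignment of the terminals.

In such a matricization each of the $m$ paths contains a crossing edge. As in G2, its norm is at most $n^{pk/2}$. Therefore
\[
|\psi^{(2k)}(0)|\le Cn^{-m}\big(\lambda^2n^{-p/2}\log n\big)^k=o(n^{-m}),
\]
and \eqref{eq:taylor} completes the proof.
\end{proof}

\subsection{Proofs of Lemmas}

Let $\OU_\rho f(x)=\EE f(\rho x+\sqrt{1-\rho^2}\,\sZ)$. This operator multiplies the Hermite component of degree $\ell$ by $\rho^\ell$. We use the inequality of \citet{CW}: a nonzero polynomial $Q$ of degree at most $D$ in standard normal variables satisfies
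\begin{equation}\label{eq:cw}
\PP\big(|Q|\le t\,(\EE Q^2)^{1/2}\big)\le CDt^{1/D},\qquad t>0.
\end{equation}
In the first two proofs, we apply an independent uniform orthogonal matrix to each mode of the input before evaluating $F$. This changes none of the expectations in the statements. It makes $f(x)=\EE[F\mid\sX=x]$ invariant, and it makes the law of $F(\sT+\sE)$ depend only on the spectrum of $\sT$. We may then treat $\sT$ as fixed.

\begin{proof}[Proof of Lemma~\ref{le:test}]
We convert a test into an initializer. For planted clique, equivalences of this kind were proved by \citet{HS}.

Suppose the claim fails. Adding the $b$ components one at a time by embedding, we find constants $c>0$ and $\eps\in(0,1/2]$ and an efficient $F$ with $|F|\le1$ such that, for infinitely many $n$,
\[
|\EE_{\lambda_0}F-\EE_0F|\ge c\qquad\text{for some rank one strength }\lambda_0\le n^{p/4-\eps}.
\]
Put
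\[
\omega=n^{\eps/9},\qquad \lambda=n^{p/4}/\omega,\qquad \beta=n^{-p/4}\omega^8,\qquad \kappa=n^{-1/4}\omega^2 .
\]
We are given an observation of $\sU=\bu^{(1)}\circ\dots\circ\bu^{(p)}$ with strength $n^{p/4-\eps/10}$. It can be split into any fixed number of copies with independent standard noise and prescribed strengths at most $\lambda$. To do so, apply an orthogonal matrix with constant first column to the observation and several fresh noise tensors, and then weaken each copy by a map $\sX\mapsto t\sX+\sqrt{1-t^2}\,\sZ$. Below, ``with high probability'' means with probability tending to one.

\medskip\noindent\emph{Step 1: a tensor correlated with $\sU$.}
Let $\phi(t)=\EE f(t\sU+\sE)$, which does not depend on $\sU$. By the mean value theorem, $|\phi'(\lambda_1)|\ge c/\lambda_0\ge c\beta\omega$ for some $\lambda_1\in[0,\lambda_0]$. Put $\rho=1/\omega$, take a copy $\sX=(\lambda_1/\rho)\sU+\sE$, and define
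\[
\sY=\EE\big[F(\rho\sX+\sqrt{1-\rho^2}\,\sZ)\,\sZ\mid\sX\big].
\]
Testing against unit tensors shows that $\|\sY\|_F\le1$. With $f_1=f(\lambda_1\sU+\cdot)$, Gaussian integration by parts gives
\[
\langle\sY,\sU\rangle=\rho^{-1}\sqrt{1-\rho^2}\;\partial_{\sU}(\OU_\rho f_1)(\sE),\qquad
\EE\langle\sY,\sU\rangle=\sqrt{1-\rho^2}\,\phi'(\lambda_1).
\]
The derivative $\partial_{\sU}$ maps Hermite degree $\ell$ to degree $\ell-1$ with norm $\sqrt\ell$. So the part of $\langle\sY,\sU\rangle$ of degree above $D$ in $\sE$ has $L^2$ norm at most $\sup_{\ell\ge D+2}\sqrt\ell\,\rho^{\ell-1}$, which is $o(\beta)$ for a large fixed $D$. The remaining part is a polynomial whose mean is at least $c\beta\omega/2$ in absolute value. By \eqref{eq:cw}, $|\langle\sY,\sU\rangle|\ge2\beta$ with high probability.

Replace $\sY$ by a Monte Carlo average of $n^{3p}$ draws, projected onto the Frobenius unit ball. The mean squared error is at most $n^{-2p}$. We now have an efficient $\sY$ with $\|\sY\|_F\le1$ and, with high probability, $|\langle\sY,\sU\rangle|\ge\beta$. We condition on such a $\sY$.

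\medskip\noindent\emph{Step 2: a vector correlated with $\bu^{(1)}$.}
Let $\bM={\sf Mat}_1(\sY)$ be the mode-$1$ matricization, and write ${\sf Mat}_1(\sU)=\bu\bv^\top$ with $\bu=\bu^{(1)}$. Then $|\bu^\top\bM\bv|\ge\beta$. Put $\theta=\|\bM^\top\bu\|$. We compute two candidates. The overlap of a vector $\bx$ means $|\langle\bx,\bu\rangle|/\|\bx\|$.

The first candidate is $\bM\bg$, with $\bg$ standard normal. Its inner product with $\bu$ is $N(0,\theta^2)$, and its mean squared norm is at most one. If $\theta\ge\kappa\omega$, it has overlap at least $\kappa$ with high probability.

For the second candidate, start from a standard normal $\bx_0=\bg_0$ and $a_0=0$. With fresh copies $\sX_t$ of strength $\lambda$, iterate
\[
\bx_{t+1}={\sf Mat}_1(\sX_t)\frac{\bM^\top\bx_t}{\|\bM^\top\bx_t\|}=a_{t+1}\bu+\bg_{t+1},\qquad
a_{t+1}=\frac{\lambda\,\bx_t^\top\bM\bv}{\|\bM^\top\bx_t\|}.
\]
Here $\bg_t$ is standard normal and independent of $a_t$. Given $a_t$, the variable $\bx_t^\top\bM\bv$ is normal, with mean at least $\beta|a_t|$ in absolute value and variance at least $\beta^2$. Also $\|\bM^\top\bx_t\|\le|a_t|\theta+\|\bM^\top\bg_t\|$. So with high probability,
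\[
|\bx_t^\top\bM\bv|\ge\beta\max\{1,|a_t|\}/\sqrt\omega,\qquad
\|\bM^\top\bx_t\|\le\sqrt\omega\,\max\{1,|a_t|\theta\}.
\]
Suppose $\theta<\kappa\omega$. Since $\lambda\beta/\omega=\omega^6$, these bounds give
\[
|a_{t+1}|\ge\omega^6\min\big\{\max\{1,|a_t|\},\ 1/(\kappa\omega)\big\}.
\]
After $\lceil1/\eps\rceil$ steps, $|a_t|\ge\omega^5/\kappa=\sqrt n\,\kappa\omega$. As $\kappa\omega\le1$, the vector $\bx_t$ then has overlap at least $\kappa$ with high probability.

In either case one of the two candidates has overlap at least $\kappa$. Normalize both, and combine them with independent standard normal coefficients. The result has overlap at least $\kappa/\sqrt\omega$ with high probability.

\medskip\noindent\emph{Step 3: recovery.}
Carry out Step 2 in every mode, and normalize the resulting vectors. Contract a fresh copy of strength $\lambda$ with them along all but two modes. This gives an $n\times n$ standard Gaussian matrix plus a rank one matrix with singular value at least
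\[
\lambda(\kappa/\sqrt\omega)^{p-2}=\sqrt n\,\omega^{3(p-2)/2-1}\ge\sqrt{n\omega}.
\]
The noise has norm $O(\sqrt n)$ with high probability. By Wedin's theorem, the leading singular vectors are consistent for the two remaining factors of $\sU$. Repeating this for the other pairs of modes recovers all factors, which contradicts H.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:amp}]
This is a Gaussian version of the argument of \citet{NR}. Fix an odeco $\sT$ with spectrum $\bnu$, and let $f^{\le D}$ be the projection of $f$ in $L^2(\PP_0)$ onto polynomials of degree at most $D$. By \eqref{eq:shift} and invariance,
\[
e_n:=\EE_{\bnu}F-\EE_0[FL_{\bnu}^D]=\EE(f-f^{\le D})(\sT+\sE).
\]
Suppose $|e_n|>n^{-A}$ for infinitely many $n$. Put $\rho=n^{-\delta/2}$, so that $\rho^D\le n^{-A-2}$, and let $g=\OU_\rho(f-f^{\le D})$. Under pure noise, $g$ has $L^2$ norm at most $n^{-A-2}$.

Now consider the stronger signal $\sT/\rho$. As a function of $\sE$,
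\[
g(\sT/\rho+\sE)=\OU_\rho\big[f(\sT+\cdot)-f^{\le D}(\sT+\cdot)\big](\sE).
\]
The second term in the brackets is a polynomial of degree at most $D$, and the first has $L^2$ norm at most one. Hence $g(\sT/\rho+\sE)$ is the sum of a polynomial of degree at most $D$ with mean $e_n$, and a remainder of $L^2$ norm at most $n^{-A-2}$. By \eqref{eq:cw}, it exceeds $2n^{-A-1}$ in absolute value with probability tending to one.

We can approximate $g$ efficiently. The polynomial $\OU_\rho f^{\le D}$ has polynomially many coefficients, which we take as advice. We estimate $\OU_\rho f(\sX)$ by averaging $\lceil n^{2A+4}\rceil$ independent evaluations of $F(\rho\sX+\sqrt{1-\rho^2}\,\sZ)$. Under either law of $\sX$, the resulting $\hat g$ differs from $g$ by at most $n^{-A-2}$ in $L^2$.

Along the subsequence, the test $\mathbf 1(|\hat g|>n^{-A-1})$ therefore separates $\PP_0$ from $\PP_{\bnu/\rho}$ with vanishing errors. The entries of $\bnu/\rho$ are at most $n^{p/4-\delta/2}$, so this contradicts Lemma~\ref{le:test}.
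\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:low}]
The tensor $\EE_{\bnu}\sT^{\otimes\ell}$ is invariant under the orthogonal group in each mode. It vanishes for odd $\ell$. For $\ell=2k$ it lies in the span of the $\sA_G$, $G\in\mathcal M_k$, because the orthogonally invariant tensors in $(\RR^n)^{\otimes2k}$ are spanned by the matching tensors \citep[Section 5.3]{GW}.

Let $\boldsymbol\Gamma$ be the Gram matrix of the tensors $n^{-pk/2}\sA_G$, and let $\mathbf z$ have entries $z_G=\prod_Cs_{|C|/2}(\bnu)$. By G3,
\[
\frac{\langle\EE_{\bnu}\sT^{\otimes2k},\sH_{2k}\rangle}{(2k)!}
=\frac1{(2k)!}\sum_{G\in\mathcal M_k}(\boldsymbol\Gamma^{-1}\mathbf z)_G\,W_G,
\qquad W_G=n^{-pk/2}\langle\sA_G,\sH_{2k}\rangle .
\]
By G1, $\boldsymbol\Gamma^{-1}$ differs from the identity by $O(1/n)$. By \eqref{eq:iso}, each $W_G$ is bounded in $L^2(\PP_0)$.

Take the difference between $\bnu'$ and $\bnu$. Replacing $\boldsymbol\Gamma^{-1}$ by the identity costs $O(\|\bs'-\bs\|/n)$. For disconnected $G$, the entry $z_G$ is a product of at least two power sums, so $|z_G'-z_G|\le Cw\|\bs'-\bs\|$. The connected graphs contribute exactly $I_k(s_k'-s_k)\hat s_k$. Summing over $k\le K$ completes the proof.
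\end{proof}

\end{document}
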